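# Asymptotically Optimal Defender Plans Against Any Memory Kernel in Large Equal-Stakes Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wildlife and fishery protection, attackers react to a weighted average of recent patrols, so a planned sequence of patrols can outperform every fixed strategy. This paper asks how large that gain is and which sequence attains it. We study logit attackers in *equal-stakes* games, where an interception is worth the same at every target. The results are: (i) an exact formula for the optimal long-run utility under any memory weights, in the limit of many targets and sharply responding attackers, provided the attackers share target values that fill an interval and the defender's loss is convex in the value; for memory length Γ, a rotation of period 2Γ+1 obtained by linear programming attains this limit; (ii) under the same assumptions, a convex program that gives the limit when memory grows first; (iii) upper and lower bounds on the worst-case gain, independent of memory length, in terms of the distance from the weights to the renewal sequences; and (iv) a characterization of all time-varying averaging rules under which logit fictitious play with constant precision can be tuned to have vanishing regret.

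**Keywords:** Security Games, Bounded Memory, Quantal Response, Planning, Fictitious Play

## 1 Introduction

Stackelberg security games assume that attackers know the strategy the defender is currently using [12]. Poachers and illegal fishers act frequently and rely on older information. Fang, Stone and Tambe [5,6] modeled this with LEAD games, later called Green Security Games, in which boundedly rational attackers respond to a convex combination of current and past coverage. They showed that the defender can profit by changing her strategy over time.

Three questions remain. First, what is the optimal plan? The algorithms of [5] apply local search to non-convex programs. Even if those programs are solved exactly, the guarantee for period $M$ is about $1-\Gamma/M$, where $\Gamma$ is the memory length. Second, what happens when memory is long? Recent exact algorithms for a related model take time exponential in memory length [2]. Third, which memories can be exploited at all? Flat windows can be [16], while uniform and exponentially discounted averages have consistency guarantees [7,8]. These results concern particular weights.

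We address these questions for games with equal stakes. First, we associate with the weights $\alpha$ a curve $G_\alpha$, defined by a linear program. In the large games of Definition 2, as the attackers' responses sharpen, the planning value is obtained from the Stackelberg formula by replacing the coverage $x$ of the attacked target with $G_\alpha(x)$ (Theorem 1). Period $2\Gamma+1$ attains this limit. At that period, the earlier guarantee is about one half.

Second, we give a convex relaxation and a rounding scheme whose requirements do not depend on memory length (Theorem 2).

Third, we show that planning gains little when $\alpha$ is close to a renewal sequence. Conversely, with enough identical targets and sharp enough attackers, it gains an amount proportional to the distance (Theorem 3). The method extends to time-varying weights, where it gives a necessary and sufficient condition for vanishing regret (Theorem 4).

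## 2 Motivating Example

*Example 1.* Eight rangers protect twenty identical subareas. Poachers give weight $1/2$ to the current coverage and $1/2$ to that of the previous round. Their logit coefficient on coverage is $-17.81$, the mean value in the experiments of [5].

The best fixed strategy intercepts 40% of attacks. Alternating between two strategies does no better, because the poachers' belief is then constant. In [5], the absence of gain from period two was read as suggesting that no change of strategy is needed once the current round has weight at least $1/2$.

Now split the subareas into four groups of five. Each group cycles through the coverages $(0.6,0.2,0.8,0)$, starting at a different phase. The corresponding beliefs are $(0.3,0.4,0.5,0.4)$. Poachers favor the group with belief $0.3$, whose true coverage is $0.6$. The interception rate is

$$\frac{0.6+0.2e^{-1.781}+0.8e^{-3.562}}{1+2e^{-1.781}+e^{-3.562}}\approx 48\%.$$

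We will show that, at this ratio of rangers to subareas, the optimal rate never exceeds 80%. It tends to 80% as the park grows and responses sharpen. If the weights are instead $\frac12,\frac14,\frac18,\dots$, then no plan beats 40%, although the current round has the same weight.

## 3 Problem Setting and Game Model

A *kernel* is a probability vector $\alpha=(\alpha_\tau)_{\tau\ge0}$. Its memory length is the largest $\tau$ with $\alpha_\tau>0$, and may be infinite. We set $\alpha_\tau=0$ for $\tau<0$. For a bounded sequence $f$ on $\mathbb Z$, write

$$Af(t)=\sum_\tau\alpha_\tau f(t-\tau),\qquad \hat\alpha(\theta)=\sum_\tau\alpha_\tau e^{-\mathrm i\tau\theta}.$$

**Definition 1.** *An equal-stakes game has $N$ targets, a compact convex set $C\subseteq[0,1]^N$ of coverage vectors, penalties $P\in\mathbb R^N$, a kernel $\alpha$, and $L$ attackers. In round $t$:*

1. *The defender plays $c^t\in C$, and the attackers believe $\eta^t=\sum_\tau\alpha_\tau c^{t-\tau}$.*
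2. *Attacker $l$, who has precision $\lambda_l>0$, attacks target $i$ with probability $q_i^l(\eta^t)\propto\exp(b_i^l-\lambda_l\eta_i^t)$.*
3. *The defender earns $U(\eta^t,c^t)$, where $U(\eta,c)=\frac1L\sum_l\langle q^l(\eta),P+c\rangle$.*

This includes the LEAD games with SUQR attackers [5,14] who dislike coverage and in which $R_i^d-P_i^d$ is the same for all $i$. It also includes every zero-sum matrix game with entries in $[0,1]$ against a logit follower: let $c$ list the leader's expected payoffs against the follower's actions.

The *Stackelberg value* is $S=\max_{c\in C}U(c,c)$. The *planning value* $V$ is the supremum of average utility over cyclic profiles $(c^t)_{t\in\mathbb Z}$. It is also the limit of the optimal $T$-round average. Indeed, repeating a $T$-round profile changes its prehistory, which changes each $\eta_i^t$ by at most $\sum_{\tau\ge t}\alpha_\tau$.

A *park* is an equal-stakes game with

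$$C=\Big\{c\in[0,1]^N:\sum_i c_i\le K\Big\},\qquad b_i^l=\lambda_lv_i.$$

Thus all attackers assign target $i$ the value $v_i$ and rank targets by $v_i-\eta_i$. The park's *level* $u$ is defined by $\sum_i(v_i-u)_+=K$. We assume that $c_i^*=(v_i-u)_+$ is at most 1 for all $i$. Then $c^*$ is the usual equalizing coverage [12].

**Definition 2.** *A sequence of large parks is a sequence of parks with $N\to\infty$ such that:*

1. *The values lie in a fixed interval $[v_-,v_+]$, possibly a point. For each $\varepsilon>0$ and all large $N$, every point of the interval is within $\varepsilon$ of at least a fixed positive fraction of the values, the fraction depending on $\varepsilon$.*
2. *$P_i=\psi(v_i)$ for a fixed continuous concave function $\psi$.*
3. *$p_0\le v_+-u\le1$ for a fixed $p_0>0$.*

Condition 1 holds whenever the empirical distribution of values converges to one with support $[v_-,v_+]$. The choice $\psi=0$ measures the interception rate, and $\psi(v)=-v$ gives a zero-sum game. For a function $H$ on $[0,1]$, put

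$$\mathrm{Val}(H)=\sup\{\psi(v)+H(v-u):\ v\in[v_-,v_+],\ v>u\}.$$

The *uniform park* has $v_i=P_i=0$ and $K=pN$. There $\mathrm{Val}(H)=H(p)$.

Finally, a periodic sequence has a finite expansion $f(t)=\sum_\theta f_\theta e^{\mathrm i\theta t}$. We write $\|f\|=\sum_\theta|f_\theta|$, so that $\sup|f|\le\|f\|$.

## 4 Planning

For $x\in[0,1]$, define

$$G_\alpha(x)=\max\{f(0):\ f:\mathbb Z\to[0,1],\ \ Af(0)\le x,\ \ Af(t)\ge Af(0)\text{ for all }t\}.\tag{1}$$

The maximum exists by compactness. One can read $f$ as the schedule of a single target. The target looks least protected at time 0, and its true coverage at that time is as high as possible.

Suppose the memory length is $\Gamma<\infty$. Raising $f$ to 1 outside $[-\Gamma,0]$ preserves feasibility and the objective. So (1) is a linear program in $\Gamma+1$ variables, and only the constraints with $|t|\le\Gamma$ matter.

**Theorem 1.** *Fix any kernel $\alpha$ and a sequence of large parks. As $N\to\infty$ and $\min_l\lambda_l\to\infty$, at any relative rate,*

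$$S-\mathrm{Val}(\mathrm{id})\to0\qquad\text{and}\qquad V-\mathrm{Val}(G_\alpha)\to0.$$

*If the memory length is $\Gamma<\infty$, profiles of period $2\Gamma+1$ earn $V-o(1)$.*

For the upper bound, we average a plan as seen from the attacked target. For the lower bound, we run the resulting schedule on a small share of the targets, at different phases.

The *signature* of a cyclic profile is

$$f(r)=\mathbb E_{t,l}\,\langle q^l(\eta^t),c^{t+r}\rangle,$$

where $t$ is uniform over a period and $l$ is uniform over attackers. Let $\bar P=\mathbb E_{t,l}\langle q^l(\eta^t),P\rangle$. The profile earns $\bar P+f(0)$, while $\bar P+Af(0)=\mathbb E_tU(\eta^t,\eta^t)\le S$.

**Lemma 1.** *In an equal-stakes game, suppose $\lambda_l\le\lambda$ and $q_i^l\le B^2/N$ on $C$ for all $i,l$. Then every signature satisfies*

$$Af(r)-Af(0)\ge\frac2\lambda\big(f(r)-f(0)\big)^2\ \text{ for all }r,\qquad \|f\|\le B.\tag{2}$$

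*Proof.* Both conditions are convex in $f$, so it suffices to treat one attacker. Write $q^t=q^l(\eta^t)$, with normalizing constant $Z_t$. Then

$$\mathrm{KL}(q^t\,\|\,q^{t+r})=\lambda_l\langle q^t,\eta^{t+r}-\eta^t\rangle+\log Z_{t+r}-\log Z_t.$$

Averaging over $t$ cancels the logarithms, so the mean divergence is $\lambda_l(Af(r)-Af(0))$.

Also $f(r)-f(0)=\mathbb E_t\langle q^t-q^{t+r},c^{t+r}\rangle$. Its absolute value is at most the mean total variation distance between $q^t$ and $q^{t+r}$. The inequalities of Pinsker and Jensen give the first claim.

The sequence $f$ is the sum over $i$ of the cross-correlations of $q_i$ and $c_i$. Cauchy–Schwarz and Parseval give $\|f\|^2\le\mathbb E_t\|q^t\|_2^2\cdot\mathbb E_t\|c^t\|_2^2\le B^2$. □

We may always take $B=\sqrt N$. In a park we may instead take $B=e^{\lambda(1+v_+-v_-)/2}$.

Lemma 1 gives $f(0)\le G_\alpha(Af(0))$. So in *every* equal-stakes game, with no limit taken,

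$$V-S\le\sup_x\,(G_\alpha(x)-x),\qquad\text{and}\qquad V\le G_\alpha(S)\ \text{ if }P=0.\tag{3}$$

**Definition 3.** *Let $g\in[0,1]$ and $\delta,\pi>0$. An $(m,g,\delta,\pi)$-lure is a random sequence $z:\mathbb Z\to[0,1]$ with a fixed period such that, for every $t$:*

- *(L1) $Az(t)<m$ implies $z(t)\ge g$;*
- *(L2) $\Pr[Az(t)\le m-\delta]\ge\pi$.*

**Lemma 2.** *In a park, let $x=v-u\in(0,1]$ and $0<\varepsilon\le x/4$. Let $I=\{i:|v_i-v|\le\varepsilon\}$ have size $n$. Suppose an $(m,g,\delta,\pi)$-lure exists with $m\le x+\varepsilon$, and*

$$n\ge\frac8{\pi\varepsilon^2},\qquad \min_l\lambda_l\ge\frac2\delta\log\frac{4N}{n\pi\varepsilon^2}.$$

*Then there is a profile with the lure's period under which each attacker, with time-averaged probability at least $1-2\varepsilon$, attacks a target in $I$ whose coverage is at least $g-3\varepsilon/x$.*

*Proof.* Give $n'=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$ targets of $I$ independent copies $z_i$ of the lure. Give the other targets of $I$ the constant sequence $z_i=\min(m,1)$, which also satisfies (L1). Put $\kappa=(x-\varepsilon)/(x+2\varepsilon)$ and play

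$$c_i^t=(v_i-v+\varepsilon)+\kappa z_i(t)\quad(i\in I),\qquad c_i^t=c_i^*\quad(i\notin I).\tag{4}$$

We have $\max(\frac12,1-3\varepsilon/x)\le\kappa\le1-2\varepsilon$, so these coverages lie in $[0,1]$. Moreover, $\sum_{i\in I}\kappa z_i(t)\le\kappa n(m+\varepsilon)\le n(x-\varepsilon)$. Hence (4) uses no more resources than $c^*$.

Call a round *good* if at least $n'\pi/2$ copies have $Az_i(t)\le m-\delta$. By Chebyshev's inequality, each round fails to be good with probability at most $4/(n'\pi)\le\varepsilon$. Fix a realization in which at least a $1-\varepsilon$ fraction of rounds are good.

For $i\in I$, we have $v_i-\eta_i^t=v-\varepsilon-\kappa Az_i(t)$. For $i\notin I$, we have $v_i-\eta_i^t\le u\le v-\varepsilon-\kappa m$. So in a good round, the probability of attacking outside $\{i\in I:Az_i(t)<m\}$ is at most

$$\frac{2N}{n'\pi}e^{-\lambda_l\kappa\delta}\le\varepsilon.$$

Inside that set, (L1) gives coverage at least $\kappa g\ge g-3\varepsilon/x$. □

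Call $H:[0,1]\to[0,1]$ *admissible* if it is nondecreasing and $H(\kappa x)\ge\kappa H(x)$ for all $\kappa\in[0,1]$. The identity is admissible. So is $G_\alpha$, as one sees by scaling $f$ in (1).

**Lemma 3.** *Fix a sequence of large parks and $\varepsilon'>0$. There is $\varepsilon\in(0,1)$ such that the following hold for every kernel and every admissible $H$.*

*(a) A cyclic profile whose signature satisfies $f(0)\le H(Af(0))$ earns at most $\mathrm{Val}(H)+\varepsilon'$, once $N$ and $\min_l\lambda_l$ exceed bounds depending only on the parks and $\varepsilon'$.*

*(b) Fix $\delta,\pi$. Suppose that for each $x\in(0,1]$ there is an $(m,g,\delta,\pi)$-lure with $m\le x+\varepsilon$ and $g\ge H(x)-2\varepsilon$. Then a profile with the period of one of these lures earns at least $\mathrm{Val}(H)-\varepsilon'$, once $N$ and $\min_l\lambda_l$ exceed bounds depending only on the parks, $\varepsilon'$, $\delta$ and $\pi$.*

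*Proof.* (a) Let $n_+$ targets have $v_i>u$. By Definition 2, $n_+/N$ is bounded away from zero. For $\eta\in C$, the sum of $v_i-\eta_i-u$ over these targets is nonnegative. Jensen's inequality gives $\sum_ie^{\lambda_l(v_i-\eta_i)}\ge n_+e^{\lambda_lu}$. The entropy of $q^l(\eta)$ is at most $\log N$, so

$$\sum_iq_i^l(\eta)(v_i-\eta_i)\ge u-\frac{\log(N/n_+)}{\lambda_l}.\tag{5}$$

Let $\bar v$ be the average value of attacked targets, and put $\Delta=(1+\log(N/n_+))/\min_l\lambda_l$. Then $0\le Af(0)<\bar v+\Delta-u$. Concavity gives $\bar P\le\psi(\bar v)$.

Set $v=\min(\bar v+\Delta,v_+)$, so that $v>u$. Either $Af(0)\le v-u$, or $v=v_+$ and $Af(0)\le v-u+\Delta$. In both cases admissibility gives $H(Af(0))\le H(v-u)+\Delta/p_0$. Since $|v-\bar v|\le\Delta\to0$ and $\psi$ is uniformly continuous, (a) follows.

(b) Take $\sqrt\varepsilon\le\min(p_0,1/4)$. Choose $v$ within $\varepsilon$ of attaining $\mathrm{Val}(H)$, and raise it to $u+\sqrt\varepsilon$ if it is smaller. This does not decrease $H(v-u)$.

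Apply Lemma 2. The ratio $n/N$ is bounded below, uniformly in $v$. If $\omega$ is the modulus of continuity of $\psi$, the profile falls short of $\mathrm{Val}(H)$ by at most

$$3\varepsilon+3\sqrt\varepsilon+\omega(\sqrt\varepsilon)+\omega(\varepsilon)+2\varepsilon(1+\max\psi-\min\psi).$$

This is below $\varepsilon'$ for small $\varepsilon$. □

In the uniform park, (5) gives $S=p$ for every $N$ and all precisions.

**Proof of Theorem 1:** A constant profile has $f(0)=Af(0)$, and every cyclic profile has $f(0)\le G_\alpha(Af(0))$. Lemma 3(a) gives both upper bounds. The constant sequence $x$ is an $(x+\varepsilon,x,\varepsilon,1)$-lure of period one, so Lemma 3(b) gives the lower bound on $S$.

For the lower bound on $V$, we must make the inequalities in (1) strict. Let $w(t)=1-\alpha_{-t}$. Then

$$Aw(t)-Aw(0)=\tfrac12\sum_{\tau\in\mathbb Z}(\alpha_\tau-\alpha_{\tau-t})^2.$$

This is positive for $t\ne0$ and tends to $\sum_\tau\alpha_\tau^2$ as $|t|\to\infty$. So its infimum $\zeta$ over $t\neq0$ lies in $(0,1]$.

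Let $f$ solve (1), and put $f_1=(1-\frac\varepsilon2)f+\frac\varepsilon2w$ and $\delta=\varepsilon\zeta/4$. Then $Af_1(t)\ge Af_1(0)+2\delta$ for all $t\ne0$.

Let $\Gamma$ be the memory length if it is finite. Otherwise choose $\Gamma$ with $\sum_{\tau>\Gamma}\alpha_\tau\le\delta/2$. Let $z_0$ have period $2\Gamma+1$, agree with $f_1$ on $[-\Gamma,0]$, and equal 1 on $[1,\Gamma]$. Then $z_0\ge f_1$ on $[-2\Gamma,\Gamma]$, and so

$$Az_0(0)\le Af_1(0)+\tfrac\delta2,\qquad Az_0(t)\ge Af_1(0)+\tfrac{3\delta}2\quad(0<|t|\le\Gamma).$$

A uniformly random shift of $z_0$ is therefore an $(m,g,\delta,\frac1{2\Gamma+1})$-lure, with

$$m=Af_1(0)+\tfrac{3\delta}2\le x+\varepsilon,\qquad g=f_1(0)\ge G_\alpha(x)-\varepsilon.$$

Lemma 3(b) completes the proof. □

For finite memory, the proof yields the following algorithm. Assigning phases evenly makes every round good, so no randomness is needed. The algorithm does not use the precisions $\lambda_l$.

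**Algorithm 1** Rotate$(\alpha,\varepsilon)$

1. Choose $v\in[v_-,v_+]$ with $v\ge u+\sqrt\varepsilon$ that nearly maximizes $\psi(v)+G_\alpha(v-u)$.
2. Solve (1) at $x=v-u$ and form $z_0$.
3. Distribute the $2\Gamma+1$ shifts of $z_0$ evenly among $\lfloor\varepsilon|I|\rfloor$ targets of $I$, and play (4).

**One-round memory.** For $\alpha=(a,1-a)$ with $0<a<1$,

$$G_\alpha(x)=\min\Big\{1,\ \frac xa,\ x+\Big(\frac{1-a}a\Big)^2(1-x)\Big\}.\tag{6}$$

To see this, put $m=Af(0)$, so that $f(-1)=(m-af(0))/(1-a)$. The conditions $f(0)\le1$, $f(-1)\ge0$ and $Af(-1)\ge m$ are exactly the three bounds in (6), with $m$ in place of $x$. Their minimum is at least $m$ and is nondecreasing in $m$. The remaining conditions hold whenever $f(0)\ge m$. At $a=\frac12$ we get $G_\alpha(x)=\min(1,2x)$, which gives the 80% of Example 1.

## 5 Planning Against Long Memory

The size and precision required in Theorem 1 depend on the kernel. That theorem therefore says little about attackers whose memory is long relative to their precision. For this regime we keep all the information in Lemma 1. For $\lambda,B\ge1$, define the convex program

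$$G_\alpha^{\lambda,B}(x)=\sup\{f(0):\ f:\mathbb Z\to[0,1]\text{ is periodic and satisfies (2)},\ Af(0)\le x\}.$$

Scaling $f$ shows that this function is admissible.

**Theorem 2.** *Fix a sequence of large parks and $\varepsilon'>0$.*

*(a) There are $\lambda_0,N_0$ such that, for every kernel, if $N\ge N_0$ and all $\lambda_l\in[\lambda_0,\lambda]$, then*

$$V\le\mathrm{Val}(G_\alpha^{\lambda,B})+\varepsilon',\qquad\text{where }B=e^{\lambda(1+v_+-v_-)/2}.$$

*(b) For all $\lambda,B\ge1$ there are $\Lambda,N_1$ such that, for every kernel, if $N\ge N_1$ and all $\lambda_l\ge\Lambda$, then*

$$V\ge\mathrm{Val}(G_\alpha^{\lambda,B})-\varepsilon'.$$

In particular, let the kernel $\alpha^N$ vary arbitrarily with the park, and let all attackers have precision $\lambda$. Then

$$\lim_{\lambda\to\infty}\limsup_{N\to\infty}V=\sup_{\lambda,B}\ \limsup_{N\to\infty}\mathrm{Val}\big(G_{\alpha^N}^{\lambda,B}\big).$$

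The difficulty is that $f$ may have far more phases than the park has targets. We replace its phases by a Gaussian process that resembles any given shift of $f$ with probability independent of the period. Such a process also makes targets look attractive at unintended times. We repair this by raising the coverage at all those times. Raising coverage can only raise beliefs, so one pass of repairs suffices.

**Lemma 4.** *Let $f:\mathbb Z\to[0,1]$ be periodic with $\|f\|\le B$. Let $g\in[0,1]$, $\delta\in(0,1]$ and $m\in\mathbb R$. Put $f^+(t)=\max(f(t),g)$ if $Af(t)<m+\delta$, and $f^+(t)=f(t)$ otherwise. If $Af^+(0)\le m-2\delta$, then an $(m,g,\delta,\pi)$-lure exists with $\pi=\frac14e^{-16B^2/\delta^4}$.*

*Proof.* Consider the real periodic sequences with Fourier coefficients $|f_\theta|^{1/2}$ and $\overline{f_\theta}/|f_\theta|^{1/2}$, the latter taken as zero when $f_\theta=0$. Each has mean square $\|f\|$, and their cross-correlation is $f$. After normalizing,

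$$f(t)=\langle a_t,a^*\rangle,$$

where the $a_t$ are the cyclic shifts of one unit vector and $\|a^*\|_2\le B$.

Let $\xi$ be a standard Gaussian vector and $\sigma=\delta^2/4$. Let $y(t)$ be $\sigma\langle a_t,\xi\rangle$ clipped to $[0,1]$. Define

$$z(t)=\begin{cases}\max(y(t),g)&\text{if }Ay(t)<m,\\ y(t)&\text{otherwise.}\end{cases}$$

Since $z\ge y$, we have $Az\ge Ay$, and (L1) follows. The process $z$ is stationary, so it remains to prove (L2) at $t=0$.

Let $\Pr'$ be the law under which $\xi$ has mean $a^*/\sigma$. Under this law, $\sigma\langle a_t,\xi\rangle$ has mean $f(t)$ and standard deviation $\sigma$. Hence $\mathbb E'|y(t)-f(t)|\le\sigma$ and $\mathbb E'|Ay(t)-Af(t)|\le\sigma$ for every $t$. Pointwise,

$$(z-f^+)_+\le|y-f|+\mathbf 1\big[|Ay-Af|>\delta\big].$$

Thus $\mathbb E'(z(t)-f^+(t))_+\le2\sigma/\delta$. Averaging with weights $\alpha$ and applying Markov's inequality gives

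$${\Pr}'[Az(0)>m-\delta]\le2\sigma/\delta^2=\tfrac12.$$

The density of $\Pr'$ with respect to $\Pr$ has second moment $e^{\|a^*\|_2^2/\sigma^2}$. By Cauchy–Schwarz, every event $F$ satisfies

$$\Pr[F]\ge{\Pr}'[F]^2\,e^{-\|a^*\|_2^2/\sigma^2}.\tag{7}$$

This proves (L2). □

**Proof of Theorem 2:** Part (a) follows from Lemmas 1 and 3(a).

For (b), take $\varepsilon$ from Lemma 3 and a feasible $f$ with $f(0)\ge G_\alpha^{\lambda,B}(x)-\varepsilon$. Set

$$\delta=\frac{\varepsilon^2}{2\lambda},\qquad m=Af(0)+2\delta\le x+\varepsilon,\qquad g=(f(0)-\varepsilon)_+.$$

If $Af(t)<m+\delta$, then (2) gives $|f(t)-f(0)|\le\varepsilon$. So $f^+=f$, and Lemma 4 provides a lure whose $\delta$ and $\pi$ do not depend on $\alpha$ or $x$. Apply Lemma 3(b). □

## 6 When Planning Pays

A kernel $\rho$ is a *renewal kernel* if $\rho_0>0$ and the numbers $\beta_\tau$ defined by

$$\rho_t=\sum_{\tau=1}^t\beta_\tau\rho_{t-\tau}\qquad(t\ge1)$$

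are nonnegative. Summing over $t$ gives $\sum_\tau\beta_\tau=1-\rho_0$. The beliefs then satisfy

$$\eta^t=\rho_0c^t+\sum_{\tau\ge1}\beta_\tau\eta^{t-\tau}.$$

Such attackers average the current coverage with their earlier *beliefs*. Define

$$D(\alpha)=\inf_{\rho\text{ renewal}}\ \sup_\theta|\hat\alpha(\theta)-\hat\rho(\theta)|\ \in[0,2].$$

**Theorem 3.** *(a) In every equal-stakes game, with $\lambda,B$ as in Lemma 1,*

$$V-S\le\tfrac12(\lambda+1)B\,D(\alpha).$$

*(b) Let $p\in(0,1)$ and $d>0$. There is $\Lambda$, polynomial in $1/d$ and $1/\min(p,1-p)$, with the following property. For every kernel with $D(\alpha)\ge d$, the uniform park with $K=pN$, $N\ge e^\Lambda$ and all $\lambda_l\ge\Lambda$ has*

$$V-S\ge\frac{\min(p,1-p)}{64}\,d.$$

The idea in (b) is that a linear certificate of the distance from renewal kernels is itself a schedule to which Lemma 4 applies.

**Proof of Theorem 3:** (a) Fix a cyclic profile and a renewal kernel $\rho$. Let $R$ be its averaging operator and $\tilde\eta^t$ its beliefs. Let $f$ be the signature against attackers with kernel $\rho$. By Lemma 1,

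$$Rf(0)=\rho_0f(0)+\sum_\tau\beta_\tau Rf(-\tau)\ge\rho_0f(0)+(1-\rho_0)Rf(0).$$

Hence $f(0)\le Rf(0)$, that is, $\mathbb E\langle q^l(\tilde\eta^t),c^t-\tilde\eta^t\rangle\le0$.

Under $\alpha$, the profile earns at most $S+\mathbb E\langle q^l(\eta^t),c^t-\eta^t\rangle$. Dropping indices, the two inner products differ by

$$\langle q(\eta)-q(\tilde\eta),c-\tilde\eta\rangle+\langle q(\eta),\tilde\eta-\eta\rangle.$$

The derivative of $\langle q(\cdot),y\rangle$ in direction $h$ is $-\lambda_l\mathrm{Cov}_q(h,y)$. Using $|c_i-\tilde\eta_i|\le1$ and $q_i\le B^2/N$, the difference is at most $(\lambda+1)B\|\eta-\tilde\eta\|_2/\sqrt N$. Parseval's identity, applied to each $c_i-\frac12$, gives

$$\mathbb E_t\|\eta^t-\tilde\eta^t\|_2^2\le\tfrac N4\sup|\hat\alpha-\hat\rho|^2.$$

Taking the infimum over $\rho$ proves (a).

(b) Put $s=d/4\le\frac12$, $\nu=\min(p,1-p)/2$ and $\delta=\nu s^2/8$. Choose $\Gamma$ with $\sum_{\tau>\Gamma}\alpha_\tau\le\delta$. Let $\alpha^s$ be the kernel with transform $s+(1-s)\hat\alpha$. Its operator is $A_s=sI+(1-s)A$.

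For a probability vector $\mu$ on $\{0,\dots,\Gamma\}$, the formula $\hat\rho=s/(1-(1-s)\hat\mu)$ defines a renewal kernel, with $\beta_\tau=(1-s)\mu_\tau/(1-(1-s)\mu_0)$. Put $e_\mu=\alpha-\mu*\alpha^s$. Then

$$\big(1-(1-s)\hat\mu\big)(\hat\alpha^s-\hat\rho)=(1-s)\hat e_\mu.$$

The first factor has modulus at least $s$, and $\sup|\hat\alpha^s-\hat\rho|\ge d-2s=2s$. So $\sup|\hat e_\mu|\ge2s^2$.

The functions $\hat e_\mu$ are equicontinuous. Hence for some $M$, each of them has modulus at least $s^2$ at a multiple of $2\pi/M$. For each $\mu$, a cosine with that frequency and a suitable phase is a real $M$-periodic $h$ with $\|h\|\le1$ and $(e_\mu*h)(0)\le-s^2$.

This expression is affine in $\mu$ and linear in $h$. By the minimax theorem, one $h$ with $\|h\|\le1$ works for all $\mu$. Taking point masses gives

$$Ah(0)\le\min_{-\Gamma\le t\le0}A_sh(t)-s^2.$$

Subtract this minimum from $h$. We then have

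$$\|h\|\le2,\qquad Ah(0)\le-s^2,\qquad sh+(1-s)Ah\ge0\ \text{ on }[-\Gamma,0].$$

Let $f=p+\nu h$, which takes values in $[0,1]$ and has $\|f\|\le1$. Set $m=p-5\delta$ and $g=p+\nu s/4$.

Suppose $t\in[-\Gamma,0]$ and $Af(t)<m+\delta$. Then $Ah(t)<-s^2/2$, so $h(t)\ge s/4$ and $f(t)\ge g$. Thus $f^+=f$ on $[-\Gamma,0]$, and

$$Af^+(0)\le Af(0)+\delta\le p-7\delta=m-2\delta.$$

Lemma 4 gives a lure with $\pi=\frac14e^{-16/\delta^4}$. Apply Lemma 2 with $x=p$, $n=N$ and $\varepsilon=\nu sp/40$. Its hypotheses hold for a polynomial $\Lambda$, and it yields $V\ge g-5\varepsilon/p=p+\nu s/8$. Since $S=p$, this is the claim. □

**Corollary 1.** *(a) $V=S$ in every equal-stakes game if and only if $\alpha$ is a renewal kernel.*

*(b) This holds for all positive log-convex kernels, including exponential and power-law forgetting. It fails for every kernel of finite memory length $\Gamma\ge1$.*

*(c) Let $\alpha^\Gamma$ be supported on $[0,\Gamma]$. If the law of $\tau/\Gamma$ under $\alpha^\Gamma$ converges to a law that is not a point mass, then $\liminf_\Gamma D(\alpha^\Gamma)>0$.*

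*Proof.* (a) By Theorem 3, it suffices to show that $D(\alpha)=0$ makes $\alpha$ a renewal kernel. In that case $\alpha$ is a coordinatewise limit of renewal kernels. These satisfy $\rho_\tau\le\rho_0$ by induction, so $\alpha_0>0$. Each $\beta_\tau$ is continuous in $\rho_0,\dots,\rho_\tau$, and therefore stays nonnegative.

(b) Kaluza's theorem [11] states that positive log-convex sequences have all $\beta_\tau\ge0$. A renewal kernel of memory length $\Gamma\ge1$ would have some $\beta_\tau>0$. Then $\alpha_{\Gamma+\tau}\ge\beta_\tau\alpha_\Gamma>0$, a contradiction.

(c) A renewal kernel has transform $\rho_0/(1-\hat\beta)=\rho_0\exp(\sum_{k\ge1}\hat\beta^k/k)$, so it is compound Poisson. If $D(\alpha^\Gamma)\to0$ along a subsequence, Lévy's continuity theorem makes the limit law a weak limit of infinitely divisible laws. Such limits are infinitely divisible, and an infinitely divisible law with bounded support is a point mass [15]. □

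Thus stretching a finite window of any fixed nondegenerate shape, however smoothly tapered, does not remove the defender's advantage.

## 7 General Case and Extensions

We now allow the weights to change from round to round. Let $A$ be a $T\times T$ lower-triangular stochastic matrix. A learner with $N$ actions faces losses $c^t\in[0,1]^N$, forms $\eta^t=\sum_rA_{tr}c^r$, and plays $q_i^t\propto e^{-\lambda\eta_i^t}$. With $t$ uniform on $\{1,\dots,T\}$, its worst-case regret is

$$\mathrm{Reg}(A,\lambda,N)=\max_c\Big(\mathbb E_t\langle q^t,c^t\rangle-\min_i\mathbb E_tc_i^t\Big).$$

Call a lower-triangular stochastic matrix $R$ *safe* if it has an inverse with nonpositive off-diagonal entries and nonnegative column sums. Uniform averaging of the whole history is an example. Put

$$\|E\|_\square=\max_{x\in[-1,1]^T}\mathbb E_t|(Ex)_t|,\qquad D(A)=\inf_{R\text{ safe}}\|A-R\|_\square.$$

**Theorem 4.** *(a) $\mathrm{Reg}(A,\lambda,N)\le(\log N)/\lambda+\lambda N D(A)/2$.*

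*(b) For each $d>0$ there are $N$ and $\gamma>0$ such that $\mathrm{Reg}(A,\lambda,N)\ge\gamma$ for every $T$, every $\lambda>0$ and every $A$ with $D(A)\ge d$.*

*Consequently, a sequence of rules $A_T$ admits precisions $\lambda_T$ giving vanishing regret for every $N$ if and only if $D(A_T)\to0$.*

**Proof of Theorem 4:** (a) First let $A=R$ be safe, with inverse $H$. The function $\Phi(\eta)=-\lambda^{-1}\log\sum_ie^{-\lambda\eta_i}$ is concave with gradient $q$. It satisfies

$$\langle q,\eta\rangle-(\log N)/\lambda\le\Phi(\eta)\le\min_i\eta_i.$$

The rows of $H$ sum to one, so $c^t=\eta^t+\sum_{r<t}|H_{tr}|(\eta^t-\eta^r)$. Concavity gives

$$\langle q^t,c^t\rangle\le\sum_rH_{tr}\Phi(\eta^r)+(\log N)/\lambda.$$

Sum over $t$. The column sums of $H$ are nonnegative, so for any $i$ we may replace $\Phi(\eta^r)$ by the larger $\eta_i^r$. The double sum then becomes $\sum_tc_i^t$.

For general $A$, the covariance formula in the proof of Theorem 3 shows that replacing $R$ by $A$ changes the average loss by at most $\lambda N\|A-R\|_\square/2$.

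(b) *Separation.* Put $s=d/4\le\frac12$, $\varepsilon=s^4/4$ and $A_s=sI+(1-s)A$. Let $\mu$ range over lower-triangular stochastic matrices with column sums at most $1/(1-s)$. The matrix $R=s(I-(1-s)\mu)^{-1}$ is safe. With $E=A-\mu A_s$,

$$(I-(1-s)\mu)(A_s-R)=(1-s)E.$$

The matrix $(1-s)\mu$ has row sums $1-s$ and column sums at most 1. Its spectral norm is therefore at most $\sqrt{1-s}\le1-s/2$. Also $|Ex|\le2$ for $x\in[-1,1]^T$. Comparing mean absolute values with root mean squares gives

$$2s\le\|A_s-R\|_\square\le\frac2s\sqrt{2\|E\|_\square}.$$

So $\|E\|_\square\ge2\varepsilon$ for every $\mu$. By the minimax theorem, there are jointly random sign vectors $X,Y$ such that $f_t(r)=\mathbb E[Y_tX_r]$ satisfies

$$\mathbb E_t\Big[Af_t(t)-\sum_r\mu_{tr}A_sf_t(r)\Big]\le-2\varepsilon\quad\text{for all }\mu.$$

Linear programming duality for the column constraints gives numbers $\phi_r\ge0$ with

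$$\mathbb E_t\Big[Af_t(t)-k_t+\frac{\phi_t}{1-s}\Big]\le-2\varepsilon,\qquad k_t=\min_{r\le t}\big(A_sf_t(r)+\phi_r\big).\tag{8}$$

*Truncation.* Since $|f_t|\le1$, we have $k_t\le1+\phi_t$, and (8) gives $\mathbb E_t\phi_t\le2/s$. Let $Q=2+4/(s\varepsilon)$. Replace $\phi$ by $\min(\phi,Q)$ and recompute $k_t$. The new $k_t$ is at least the minimum of the old one and $Q-1$.

Hence the term indexed by $t$ in (8) is unchanged if the old $\phi_t$ was at most $Q-2$. Otherwise it rises by at most 2. The second case covers at most an $\varepsilon/2$ fraction of rounds, so (8) still holds with right side $-\varepsilon$.

Put $h_t=f_t-k_t$ and $Q'=Q+2$. Then $|h_t|\le Q'$ and

$$A_sh_t(r)+\phi_r\ge0\quad(r\le t),\qquad \mathbb E_t\big[(1-s)Ah_t(t)+\phi_t\big]\le-\varepsilon/2.\tag{9}$$

*Rounding.* The number $h_t(r)$ is the inner product of $(X_r,1)$ and $(Y_t,-k_t)$ in the finite-dimensional space $L^2\oplus\mathbb R$. So $h_t(r)=\langle a_r,a_t^*\rangle$ with $\|a_r\|_2=1$ and $\|a_t^*\|_2\le2Q'$.

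For a standard Gaussian $\xi$ and $\sigma>0$, let $y(r)$ be $\sigma\langle a_r,\xi\rangle$ clipped to $[-Q',Q']$. Put

$$z=\Psi(y):=\max\big\{y,\ -((1-s)Ay+\phi)/s\big\}.$$

Then $|z|\le Q'/s$. Since $Az\ge Ay$,

$$sz\ge-(1-s)Az-\phi.\tag{10}$$

Fix $t$. By (9), $\Psi(h_t)$ and $h_t$ agree up to time $t$. If the mean of $\xi$ is shifted to $a_t^*/\sigma$, it follows that $\mathbb E'|z(r)-h_t(r)|\le\sigma/s$ for all $r\le t$. Markov's inequality and (7) give

$$\Pr\big[Az(t)\le Ah_t(t)+2\sigma/s\big]\ge\pi:=\tfrac14e^{-4Q'^2/\sigma^2}.$$

Take independent copies $z_1,\dots,z_{N-1}$ of $z$. Let $z_N=0$, which also satisfies (10). Use the losses $c_i^t=\frac12+sz_i(t)/(2Q')$. In expectation over the copies,

$$\sum_iq_i^tAz_i(t)\le Ah_t(t)+\frac{2\sigma}s+\frac{2Q'}s\Big((1-\pi)^{N-1}+\frac{\log N}\lambda\Big).$$

Choose $\sigma$, then $N$, then $\lambda_0$, depending only on $d$, so that the error terms total at most $\varepsilon/4$ for $\lambda\ge\lambda_0$. By (9) and (10), some realization has $s\,\mathbb E_t\sum_iq_i^tz_i(t)\ge\varepsilon/4$. Its regret against action $N$ is at least $\varepsilon/(8Q')$.

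For $\lambda<\lambda_0$, the constant losses $(0,1,\dots,1)$ give regret at least $1/(1+e^{\lambda_0})$. This proves (b). For the last assertion, take $\lambda_T=(D(A_T)+1/T)^{-1/2}$ in (a). □

## 8 Related Work

The model and the use of cyclic profiles are due to Fang, Stone and Tambe [5,6]. Their approximation bound holds for arbitrary payoffs, whereas our optimality results need Definition 2. Hebbar and Langbort [10] study quantal followers with general memory weights, but compare the leader with her best static strategy. Ahmadi et al. [2] optimize against learners who count the leader's recent actions, giving dynamic programs, approximation algorithms and hardness results. Planning against full-history learners is studied in [3,4]. To our knowledge, no earlier work determines the planning value for arbitrary weights.

For the learner, Fudenberg and Levine prove consistency results for smooth fictitious play [7] and for recency-weighted variants [8]. Monderer, Samet and Sela [13] compare realized payoffs with believed payoffs, as we do with $f(0)$ and $Af(0)$, and give conditions under which general averaging processes make them agree. Schneider and Vodrahalli [16] show that mean-based learners on a flat window suffer constant regret. For logit learners, Theorem 3 and Corollary 1 extend this to every fixed nondegenerate window shape, and Theorem 4 covers all averaging rules.

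The algebra behind safe matrices is classical in control theory. Their inverses are doubly hyperdominant, and Willems and Brockett [18] characterized such matrices by positivity against monotone nonlinearities; see [17] for a modern account. Corollary 1(a) and Theorem 4(a) are game-theoretic counterparts of that fact. A link between passivity and regret appears in [1]. Our contributions beyond these are the exact value and the converses that hold uniformly in memory length. Gaussian rounding of vector solutions goes back to Goemans and Williamson [9], and (7) is a standard change of measure.

## 9 Conclusion

This paper: (i) determined the limiting planning value in large equal-stakes parks for every kernel, with an asymptotically optimal plan of period $2\Gamma+1$ for finite memory; (ii) gave a convex relaxation that is asymptotically exact in those parks, uniformly in memory length; (iii) bounded the worst-case gain on both sides by the distance to renewal kernels; and (iv) characterized the averaging rules for which logit fictitious play with constant precision can have vanishing regret. The upper bounds (3) and Theorem 3(a) hold at every size and precision. The matching strategies need many targets and sharp responses. We have not determined the optimum at a fixed size and precision, or in games with unequal stakes.
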